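# A SHORT PROOF OF WEAK CONVERGENCE FOR THE PROJECTIVE DOUBLE INERTIAL ISHIKAWA FORWARD-BACKWARD SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Cholamjiak's weak convergence theorem for a projective double inertial Ishikawa algorithm, which seeks a zero of the sum of a $\beta$-cocoercive operator and a maximal monotone operator in a Hilbert space. As in that theorem, the constraint set contains a zero and the inertial terms are absolutely summable. One elementary inequality, which compares forward-backward residuals with two different step sizes, gives the descent estimate and also identifies the weak cluster points. For relaxation parameters in $(a,b]\subseteq(0,1]$ and step sizes in $(c,d)\subseteq(0,2\beta)$, the proof needs $a>0$, $c>0$ and $(b,d)\neq(1,2\beta)$. This is less than the original proof uses, and an example on the real line shows that the statement is false for every other choice of endpoints.

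**Keywords.** Variational inclusion problem, forward-backward splitting, inertial method, Ishikawa iteration, weak convergence.

## 1. Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb F:\mathcal H\to\mathcal H$ is $\beta$-cocoercive and $\mathbb G:\mathcal H\to2^{\mathcal H}$ is maximal monotone (see Definition 1.1). The variational inclusion problem asks for a point $\hat f\in\mathcal H$ with

$$0\in(\mathbb F+\mathbb G)\hat f. \tag{1.1}$$

By Minty's theorem [9], the resolvent $J^{\mathbb G}_\gamma=(I+\gamma\mathbb G)^{-1}$ is single-valued and defined on all of $\mathcal H$ for every $\gamma>0$. Forward-backward methods for (1.1) are built from the map $J^{\mathbb G}_\gamma(I-\gamma\mathbb F)$. We work with its residual

$$R_\gamma=I-J^{\mathbb G}_\gamma(I-\gamma\mathbb F).$$

The definition of the resolvent says that

$$r=R_\gamma x\iff \frac r\gamma-\mathbb Fx\in\mathbb G(x-r). \tag{1.2}$$

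In particular, $R_\gamma x=0$ exactly when $x$ solves (1.1).

Moudafi and Oliny [10] added an inertial term to the forward-backward method, and Jun-On and Cholamjiak [8] studied a version with two inertial terms and a projection. Cholamjiak [3] combined these features with an Ishikawa step, obtaining Algorithm 2.1 below, and proved its weak convergence [3, Theorem 2.2]. That proof estimates the whole iteration twice, first in norm and then in squared norm, and shows on the way that $\{\mathbb Ff^k\}$ converges strongly. It quotes six results: nonexpansiveness of the forward-backward map, firm nonexpansiveness of the resolvent, a lemma on real sequences, a comparison lemma for step sizes, the demiclosedness principle, and Opial's lemma.

Other analyses of forward-backward splitting can be adapted to this algorithm. Combettes and Yamada [6] use the calculus of averaged operators, Combettes [5] uses a general geometric convergence theorem, and Clason and Valkonen [4] treat convex minimization by a three-point inequality. The closest arguments to ours are the following two.

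Svaiter [12] allows variable step sizes and summable errors. He views a forward-backward step as an approximate resolvent of $\mathbb F+\mathbb G$. To identify cluster points, he uses the maximal monotonicity of this sum and a closedness property of its $\varepsilon$-enlargement.

Aragón-Artacho and Torregrosa-Belén [1] treat the more general Davis–Yin method with a constant step size, and derive the descent estimate directly from monotonicity and cocoercivity. To identify cluster points, they use a sum theorem in a product space and the weak-strong closedness of maximal monotone graphs.

Our observation is that the cluster points need no separate tool. The computation behind the descent estimate is no longer if its two points are given different step sizes. Taking the second point to be a solution gives descent. Taking it to be a weak cluster point shows that this point is a solution. The resulting proof uses no averaged operators, enlargements, sum theorem, graph closedness theorem, demiclosedness principle or step-size comparison lemma. It passes through the iteration once, using the triangle inequality.

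We now fix the terminology and prove the only lemma.

**Definition 1.1.**

1. $\mathbb F$ is *$\beta$-cocoercive* (or $\beta$-inverse strongly monotone), where $\beta>0$, if $\langle\mathbb Fx-\mathbb Fz,x-z\rangle\ge\beta\|\mathbb Fx-\mathbb Fz\|^2$ for all $x,z\in\mathcal H$.
2. $\mathbb G$ is *monotone* if $\langle x'-z',x-z\rangle\ge0$ whenever $x'\in\mathbb Gx$ and $z'\in\mathbb Gz$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Minty's theorem is needed just to write down the algorithm. Beyond it, the convergence proof uses only basic Hilbert space facts [2, Chapters 2 and 3]:

- A bounded sequence has a weak sequential cluster point, and converges weakly if it has only one.
- If $x_j\to x$ and $y_j\rightharpoonup y$, then $\langle x_j,y_j\rangle\to\langle x,y\rangle$.
- A nonempty closed convex set $\mathcal P$ is weakly closed, and its metric projection satisfies $\|P_{\mathcal P}x-z\|\le\|x-z\|$ for $x\in\mathcal H$ and $z\in\mathcal P$.

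**Lemma 1.2.** *Let $x,z\in\mathcal H$ and $\gamma,\lambda>0$. Then $r=R_\gamma x$ and $s=R_\lambda z$ satisfy*

$$\Big\langle\frac r\gamma-\frac s\lambda,\ (x-z)-(r-s)\Big\rangle\ge-\frac{\|r-s\|^2}{4\beta}. \tag{1.3}$$

*Proof.* Put $w=\mathbb Fx-\mathbb Fz$. By (1.2) and the monotonicity of $\mathbb G$, the left side of (1.3) is at least $\langle w,(x-z)-(r-s)\rangle$. By cocoercivity, this is at least

$$\beta\|w\|^2-\langle w,r-s\rangle=\beta\Big\|w-\frac{r-s}{2\beta}\Big\|^2-\frac{\|r-s\|^2}{4\beta}.\qquad\square$$

## 2. Weak Convergence Results

From now on, $\mathcal P\subseteq\mathcal H$ is a closed convex set for which

$$\Omega:=(\mathbb F+\mathbb G)^{-1}(0)\cap\mathcal P\neq\emptyset,$$

and $a,b,c,d$ are constants with $0\le a<b\le1$ and $0\le c<d\le2\beta$.

**Algorithm 2.1** (Cholamjiak [3]).

**Initialization:** Take $f^0,h^{-1},h^0\in\mathcal H$ and sequences $\{\alpha^k\},\{\beta^k\}\subset(a,b]$, $\{\gamma^k\}\subset(c,d)$ and $\{\theta^k\},\{\delta^k\}\subset\mathbb R$. Write $J^k=J^{\mathbb G}_{\gamma^k}(I-\gamma^k\mathbb F)$.

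**Iterative Steps:** For $k=0,1,2,\dots$, put

$$\begin{aligned}
g^k&=(1-\alpha^k)f^k+\alpha^kJ^kf^k,\\
h^{k+1}&=(1-\beta^k)f^k+\beta^kJ^kg^k,\\
f^{k+1}&=P_{\mathcal P}\big(h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})\big).
\end{aligned}$$

The conditions on the endpoints are left implicit in [3]. The proof there needs $\alpha^k\beta^k\gamma^k(2\beta-\gamma^k)$ to stay away from zero, so the intended conditions are $a>0$ and $0<c<d<2\beta$. We assume only

$$a>0,\qquad c>0,\qquad\text{and}\qquad b<1\ \text{ or }\ d<2\beta. \tag{2.1}$$

Example 2.4 shows that the theorem fails for all other endpoints.

**Theorem 2.2.** *Assume (2.1), and suppose that the numbers*

$$e_k=|\theta^k|\,\|h^{k+1}-h^k\|+|\delta^k|\,\|h^k-h^{k-1}\|$$

*satisfy $\sum_k e_k<\infty$. Then the iterates $f^k$ of Algorithm 2.1 converge weakly to a point of $\Omega$.*

*Proof.* **Step 1: the distances to each point of $\Omega$ converge, and $r^k:=R_{\gamma^k}f^k\to0$.** Fix $z\in\Omega$. Then $s=0$ in (1.3), which becomes $\langle R_\gamma x,x-z\rangle\ge(1-\frac{\gamma}{4\beta})\|R_\gamma x\|^2$. Expanding the square, we get for $t\ge0$

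$$\|x-tR_\gamma x-z\|^2\le\|x-z\|^2-t\Big(2-t-\frac\gamma{2\beta}\Big)\|R_\gamma x\|^2. \tag{2.2}$$

Write $u_k=\|f^k-z\|$, $v_k=\|g^k-z\|$ and $\kappa=a(2-b-\frac d{2\beta})$. By (2.1), $\kappa>0$. Apply (2.2) with $\gamma=\gamma^k$ to $(x,t)=(g^k,1)$ and to $(x,t)=(f^k,\alpha^k)$. This gives

$$\|J^kg^k-z\|\le v_k,\qquad \kappa\|r^k\|^2\le u_k^2-v_k^2. \tag{2.3}$$

In particular $v_k\le u_k$. Since $P_{\mathcal P}$ does not increase the distance to $z$, the triangle inequality yields

$$u_{k+1}\le(1-\beta^k)u_k+\beta^kv_k+e_k\le u_k-a(u_k-v_k)+e_k. \tag{2.4}$$

Thus the nonnegative sequence $u_k+\sum_{j\ge k}e_j$ is nonincreasing, so $\{u_k\}$ converges and $\{f^k\}$ is bounded. Now (2.4) gives $u_k-v_k\to0$, and (2.3) gives $r^k\to0$.

**Step 2: weak cluster points lie in $\Omega$.** Let $f^{k_j}\rightharpoonup p$. Then $p\in\mathcal P$, because $f^k\in\mathcal P$ for $k\ge1$. Apply (1.3) with $(x,\gamma)=(f^{k_j},\gamma^{k_j})$ and $(z,\lambda)=(p,\beta)$, so that $r=r^{k_j}$ and $s=R_\beta p$. Since $r^k\to0$ and $\gamma^k>c>0$, the first entry of the inner product tends strongly to $-s/\beta$, and the second tends weakly to $s$. In the limit,

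$$-\frac{\|s\|^2}{\beta}\ge-\frac{\|s\|^2}{4\beta}.$$

Hence $R_\beta p=s=0$, and $p\in\Omega$.

**Step 3: there is only one weak cluster point.** Let $p$ and $q$ be weak sequential cluster points of $\{f^k\}$. By Steps 1 and 2,

$$2\langle f^k,p-q\rangle=\|f^k-q\|^2-\|f^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Computing its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. The bounded sequence $\{f^k\}$ therefore converges weakly to a point of $\Omega$. $\square$

**Remark 2.3.** (i) When $b=1$ and $d<2\beta$, we may take $\alpha^k\equiv1$, $\beta^k\equiv1$, or both. So the three variants in [3, Remark 2.3] are covered.

(ii) Several ingredients of the proof are known.

- For $\gamma=\lambda$, the computation in Lemma 1.2 appears in [1, Lemma 3.2 and the proof of Theorem 3.3], and (2.2) is the forward-backward case of [1, (15)]. The estimate with constant $1/(4\beta)$ also appears in [12, Lemma 2.8], where it is attributed to Monteiro and Svaiter.
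- Absorbing summable errors in unsquared distances is the usual quasi-Fejér argument; see [12, Theorem 3.1].
- Testing a weak limit against a resolvent point is a form of Minty's monotonicity device [9].
- Step 3 is the standard proof of Opial's lemma [11], as in [2, Lemma 2.47].
- A different estimate with two step sizes is used in [7] to compare two forward-backward orbits.

The simplification offered here is to keep $\lambda$ independent of $\gamma$ in (1.3). The vector $s$ in Step 2 then stays fixed while $\gamma^k$ varies, so the inequality already proved for Step 1 also identifies the limit.

The next example shows that (2.1) cannot be weakened as a condition on $a,b,c,d$.

**Example 2.4.** Suppose that (2.1) fails. Take $\mathcal H=\mathcal P=\mathbb R$, $\mathbb Fx=x/\beta$, $\mathbb G=0$, $\theta^k=\delta^k=0$ and $f^0=1$. Then $\Omega=\{0\}$ and $e_k=0$. With $\mu_k=\gamma^k/\beta\in(0,2)$, we have $J^kx=(1-\mu_k)x$, and so

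$$f^{k+1}=(1-\rho_k)f^k,\qquad \rho_k=\beta^k\mu_k\big(1+\alpha^k(1-\mu_k)\big)>0.$$

At least one of the following cases occurs, and in each we can choose admissible parameters with $\rho_k\le2^{-k-2}$ for all $k\ge 0$.

1. If $a=0$, take $\beta^k$ small and use $\rho_k\le4\beta^k$.
2. If $c=0$, take $\gamma^k$ small and use $\rho_k\le2\mu_k$.
3. If $b=1$ and $d=2\beta$, take $\alpha^k=1$ and $\gamma^k$ close to $2\beta$, and use $\rho_k\le2(2-\mu_k)$.

Then $f^k=\prod_{j<k}(1-\rho_j)\ge1-\sum_{j<k}\rho_j\ge\frac12$ for every $k$. Hence $\{f^k\}$ does not converge to the only point of $\Omega$.

## 3. Applications

In [3], Algorithm 2.1 is used to train an extreme learning machine through LASSO problems of the form

$$\min_{x\in\mathbb R^M}\ \tfrac12\|Hx-T\|_2^2+\tau\|x\|_1, \tag{3.1}$$

where $H$ is a nonzero $N\times M$ matrix, $T\in\mathbb R^N$ and $\tau>0$. We record what Theorem 2.2 guarantees in this setting. Put $\mathbb Fx=H^{\top}(Hx-T)$, $\mathbb G=\tau\,\partial\|\cdot\|_1$ and $\beta=\|H\|^{-2}$, where $\|H\|$ is the operator norm.

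**Corollary 3.1.** *Suppose that the closed convex set $\mathcal P$ contains a solution of the unconstrained problem (3.1), that (2.1) holds, and that $\sum_ke_k<\infty$. Then $\{f^k\}$ converges to a solution of (3.1) that lies in $\mathcal P$.*

*Proof.* The operator $\mathbb F$ is $\beta$-cocoercive, because $\langle H^\top Hy,y\rangle=\|Hy\|^2\ge\beta\|H^\top Hy\|^2$ for all $y$. The subdifferential of a finite convex function on $\mathbb R^M$ is maximal monotone, and $\mathbb F+\mathbb G$ is the subdifferential of the objective in (3.1); see [2]. The zeros of $\mathbb F+\mathbb G$ are therefore the solutions of (3.1). Theorem 2.2 applies, and weak convergence in $\mathbb R^M$ is norm convergence. $\square$

## 4. Conclusions

The weak convergence theorem of [3] follows from two uses of inequality (1.3), one at a solution and one at a weak cluster point. The second Ishikawa step, the projection and both inertial terms are handled together in the single line (2.4). When $\Omega\ne\emptyset$ and the inertial terms are absolutely summable, the argument covers every choice of the endpoints $a,b,c,d$ for which the theorem is true.

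## References

Numbered statements in [1] and [12] are cited from the arXiv versions.

[1] F. J. Aragón-Artacho and D. Torregrosa-Belén. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. *Set-Valued and Variational Analysis*, 30:1011-1029, 2022. arXiv:2108.01318.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition. Springer, 2017.

[3] W. Cholamjiak. A projective double inertial Ishikawa forward-backward splitting algorithm for variational inclusion problems with application to osteoporosis prediction. *Fixed Point Methods and Optimization*, 1(2):88-100, 2024.

[4] C. Clason and T. Valkonen. *Introduction to Nonsmooth Analysis and Optimization*. arXiv:2001.00216.

[5] P. L. Combettes. The geometry of monotone operator splitting methods. *Acta Numerica*, 33:487-632, 2024. arXiv:2310.08443.

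[6] P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 425(1):55-70, 2015. arXiv:1407.5100.

[7] A. Contreras and J. Peypouquet. Forward-backward approximation of evolution equations in finite and infinite horizon. arXiv:1912.06225, 2019.

[8] N. Jun-On and W. Cholamjiak. Enhanced double inertial forward–backward splitting algorithm for variational inclusion problems: applications in mathematical integrated skill prediction. *Symmetry*, 16(8):1091, 2024.

[9] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341-346, 1962.

[10] A. Moudafi and M. Oliny. Convergence of a splitting inertial proximal method for monotone operators. *Journal of Computational and Applied Mathematics*, 155(2):447-454, 2003.

[11] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591-597, 1967.

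[12] B. F. Svaiter. A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. *Journal of Optimization Theory and Applications*, 162:133-153, 2014. arXiv:1204.1353.
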